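\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\DeclareMathOperator{\cir}{circ}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}

\begin{document}
\title{A Complexity Barrier for Exact Finite-Population Geiringer-like Theorems for POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geiringer-like theorems for Monte-Carlo tree search predict the long-run frequency of a schema when a population of rollouts is recombined repeatedly. For non-homologous populations the known formula holds in the limit where the population is inflated by a factor $m\to\infty$, and Mitavskiy and He left the case of finite $m$ open. We prove that the exact long-run fraction of rollouts visiting one given similarity set is \#P-hard to compute, even when the similarity sets form a partition. This holds for $m=1$ with only two rollouts. With more rollouts it holds for every fixed $m$ and every efficiently computable $m=O(N^{1-\varepsilon})$, where $N$ is the number of states. The schema in question has two wildcards, whereas for partitions and $m\ge2$ one wildcard is tractable. If the similarity sets may overlap, a simpler argument shows that Holland-Poli schemata of unbounded length are already \#P-hard. As a by-product, it is \#P-complete to count the Euler tours of a digraph that traverse four given edges in a given cyclic order, and to count the partitions of a digraph into two circuits.
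\end{abstract}

\section{Introduction}
Monte-Carlo tree search evaluates an action by averaging over simulated plays, called rollouts. If two rollouts pass through similar states, exchanging their continuations produces new rollouts at no simulation cost. Mitavskiy, Rowe and Cannings \cite{MRC} determined the long-run effect of such exchanges, building on Geiringer's theorem \cite{Geiringer} and its finite-population version \cite{MR}. Mitavskiy and He \cite{MH} extended their result from partitions of the state space to arbitrary set covers. Both papers obtain a short product formula. Unless the population is homologous, however, they must first replace every rollout by $m$ copies and let $m\to\infty$. In subsection 3.4 of \cite{MH} the formulas for finite $m$ are left as an open question, with the expectation that they would be less suitable for algorithms.

We prove lower bounds on how far the inflation limit can be removed. The main one, theorem~\ref{MainThm}, concerns the fraction of rollouts that visit a single similarity set. For a partition, the limit of this fraction as $m\to\infty$ is found by solving a linear system. We show that its exact value is \#P-hard for every fixed $m$, and also when $m$ grows like $N^{1-\varepsilon}$ with the number $N$ of states. This fraction is the frequency of a schema with two wildcards, while the Holland-Poli schemata of \cite{MRC, MH} have at most one. For those schemata, at any fixed $m\ge2$, the step from partitions to set covers turns a polynomial-time problem into a \#P-hard one (proposition~\ref{EasyProp} and theorem~\ref{CoverThm}). All our lower bounds concern exact evaluation.

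The closest earlier hardness results are about Euler tours. Counting them is \#P-complete in undirected graphs \cite{BW}, even 4-regular ones \cite{GS}. In directed graphs it is \#P-hard to evaluate the circuit partition polynomial at a fixed integer greater than one \cite{ES, MooreRussell}, which is a sum over partitions into any number of circuits. Rollouts are directed and never form closed circuits, so they fall in the case that the BEST theorem \cite{BEST} solves by a determinant. Our proof shows that one further constraint of constant size makes this case hard. It also gives the hardness of the second coefficient of the circuit partition polynomial (corollary~\ref{EulerCor}). To our knowledge these consequences are new as well.

\section{Mathematical Framework and Notation}
We use the model of \cite{MH}.

\subsection{Set Covers and Their Classes}
Let $S$ be a set of $N$ states, and let $\mathcal C$ be a family of nonempty subsets of $S$ whose union is $S$. The members of $\mathcal C$ are the \emph{similarity sets}.
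\begin{defn}
Join two states if some similarity set contains both. The connected components of the resulting graph are the \emph{classes}.
\end{defn}
If $\mathcal C$ is a partition, the classes are the similarity sets themselves.

\subsection{Rollouts, Recombination and Inflation}
\begin{defn}
A \emph{rollout} is a sequence $(\alpha,s_1,\ldots,s_l,f)$ consisting of an action, $l\ge1$ states and a terminal label. A \emph{population} is a sequence of $b$ rollouts with distinct terminal labels, in which every state of $S$ occurs exactly once.
\end{defn}
\begin{defn}
Let $u,v\in O\in\mathcal C$. If $u$ and $v$ lie in different rollouts, the \emph{one-point crossover} $\chi_{O,u,v}$ exchanges the suffixes beginning at $u$ and at $v$. Otherwise it does nothing. The \emph{swap} $\nu_{O,u,v}$ exchanges just the states $u$ and $v$, wherever they are. We write $[P]$ for the set of populations reachable from $P$ by these operators.
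\end{defn}
\begin{defn}
The \emph{inflation} $P_m$ consists of $m$ copies of each rollout of $P$. The copies of a state or terminal label are formally distinct. Each similarity set is replaced by the set of all copies of its states, and keeps its name.
\end{defn}
\begin{ex}\label{RunEx}
Let $\mathcal C$ consist of $\mathbf 1=\{1a,1b\}$ and $\mathbf 2=\{2a,2b\}$, and let $P$ consist of $(\alpha,1a,2a,1b,f)$ and $(\alpha,2b,g)$. The crossover $\chi_{\mathbf 2,2a,2b}$ turns these into $(\alpha,1a,2b,g)$ and $(\alpha,2a,1b,f)$.
\end{ex}

Suppose that at each time step we apply a random finite sequence of operators, drawn from a fixed distribution that gives positive probability to the identity and to each single operator. By theorem 3.1 of \cite{MH}, the resulting Markov chain is irreducible and aperiodic on $[P]$ and has the uniform stationary distribution. The \emph{limiting frequency} of a set $h$ of rollouts is therefore
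$$\Phi(P,h)=\frac{1}{b\,|[P]|}\sum_{Q\in[P]}\big|\{\text{rollouts of $Q$ that belong to $h$}\}\big|.$$
To compute $\Phi$ means to output this rational number exactly. Hardness always refers to polynomial-time Turing reductions.

\section{Lower Bounds for Exact Geiringer-like Theorems}
\subsection{The Main Idea}
A population is a decomposition of a digraph into trails. If we also allow closed circuits and give each of them the weight $x$, then populations correspond to $x=0$, while $x=2$ is known to be hard. For a positive integer $x$ the weighted count is a contraction of tensors over $\mathbb C^x$, and a vertex of large degree behaves like a Gaussian vector in $\mathbb C^x$. We use two such vertices to project every edge of a given digraph away from two vectors. This changes the circuit weight in that digraph from $x$ to $x-2$, and a choice of signs changes it to $2-x$. The resulting identity is polynomial in $x$, so it remains true at $x=0$. Interpolation then removes the signs, and further interpolation undoes the inflation.

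\subsection{Specializing the BEST Theorem to Populations of Rollouts}
\begin{defn}
A \emph{network} is a finite directed multigraph, with loops allowed, that has three kinds of vertices. Each of its $b$ \emph{sources} has one out-edge and no in-edge. Each of its $b$ \emph{sinks} has one in-edge and no out-edge. Each \emph{inner vertex} $v$ has $d_v\ge1$ in-edges and $d_v$ out-edges, and $d_v$ is called its \emph{degree}.

A \emph{transition system} $\sigma$ chooses, at each inner vertex, a bijection from in-edges to out-edges. We call $\sigma(a)$ the \emph{successor} of the edge $a$. Following successors splits the edges into $b$ \emph{trails} from sources to sinks and some number $\cir(\sigma)$ of closed \emph{circuits}. If $\cir(\sigma)=0$, then $\sigma$ is a \emph{routing}. We write $Z(G)$ for the number of routings of $G$. For an inner vertex $o$, we write $V(G,o)$ for the number of pairs consisting of a routing and one of its trails that visits $o$.
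\end{defn}
Merging all sources and sinks into one vertex puts the BEST theorem in the following form.
\begin{thm}[\cite{BEST}]\label{BestThm}
If $b\ge1$, then $Z(G)=F(G)\prod_v(d_v-1)!$, where $F(G)$ is the number of ways to select one out-edge at each inner vertex without forming a directed cycle.
\end{thm}
By the matrix-tree theorem $F(G)$ is a determinant, so $Z(G)$ is computable in polynomial time.
\begin{defn}
The network $G(P)$ of a population has a source for each rollout, an inner vertex for each class and a sink for each terminal label. It has one edge for each pair of consecutive entries of a rollout. A network is \emph{well linked} if every nonempty set of inner vertices is entered by at least two edges.
\end{defn}
The network $G(P_m)$ is well linked whenever $m\ge2$. A well linked network has a routing, which can be read off from an Euler tour after merging the sources and sinks.

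Let $a$ and $a'$ be distinct in-edges of one vertex, and let $\sigma$ be a routing. The system $\sigma\circ(a\;a')$ exchanges their successors. It is a routing exactly when $a$ and $a'$ lie on different trails of $\sigma$, and in that case we call the exchange a \emph{move}. Step 3 of the next proof is the usual argument for connecting Euler trails by interchanges of subtrails (compare \cite{Pevzner}). Steps 1 and 2 show that moves can carry out these interchanges.

\begin{lem}\label{MovesLem}
In a well linked network, any two routings are connected by moves.
\end{lem}
\begin{proof}
Let $\mathcal R$ be the set of routings reachable by moves from a given one.

\emph{Step 1. Every inner vertex lies on two different trails in some routing of $\mathcal R$.}
Suppose that the set of vertices for which this fails is nonempty, and let $X$ be a weakly connected component of the subgraph it induces. No move within $\mathcal R$ takes place in $X$. So the edges incident with $X$ form fixed subtrails, each starting with an edge that enters $X$ and ending with an edge that leaves $X$. There are at least two of these subtrails. Since $X$ is connected, they lie on a single trail in every routing of $\mathcal R$. Hence no move cuts that trail between two of them, and their order never changes.

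The last edge $a$ of the first subtrail therefore leads to an inner vertex $w\notin X$. By the choice of $X$, the vertex $w$ lies on two trails in some routing of $\mathcal R$. A move involving $a$ is then possible. It separates the first subtrail from the others, a contradiction.

\emph{Step 2. Suppose that edges $a<c\le a'<c'$ lie in this order on one trail of $\sigma\in\mathcal R$, that $a,a'$ have the same head, and that $c,c'$ have the same head. Put $\theta=(a\;a')\circ(c\;c')$. Then $\sigma\circ\theta\in\mathcal R$.}
The system $\sigma\circ\theta$ interchanges the subtrail from $\sigma(a)$ to $c$ with the subtrail from $\sigma(a')$ to $c'$. So it is a routing whose trails have the same edge sets as those of $\sigma$.

Apply step 1 to the head of $a$ and, if necessary, make one more move involving $a$. Stopping as soon as the marked edges are separated, we get a sequence of moves $\sigma=\sigma_0,\ldots,\sigma_j$ such that $a,c,a',c'$ lie on one trail of $\sigma_i$ for $i<j$, but not for $i=j$. For $i<j$ their order is unchanged. Write $\sigma_{i+1}=\tau_i\circ\sigma_i$, where $\tau_i$ transposes two out-edges of a vertex that lie on different trails of $\sigma_i$. They also lie on different trails of $\sigma_i\circ\theta$. Thus $\sigma_0\circ\theta,\ldots,\sigma_j\circ\theta$ is a sequence of moves too.

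The last move separates $a$ from $a'$ or $c$ from $c'$ in $\sigma_j$. So one of $\sigma_j\circ(a\;a')$ and $\sigma_j\circ(c\;c')$ is a routing. It differs by a single exchange from each of the routings $\sigma_j$ and $\sigma_j\circ\theta$, and so joins the two sequences.

\emph{Step 3. Every routing $\rho$ belongs to $\mathcal R$.}
List the edges in the order in which $\rho$ traverses them, one trail after another. Given $\sigma\in\mathcal R$ with $\sigma\ne\rho$, let $a$ be the first edge with $\sigma(a)\ne\rho(a)$, and call the edges listed before $a$ \emph{settled}. It suffices to give $a$ the successor $\rho(a)$ without changing the successor of a settled edge.

The edge $a'=\sigma^{-1}(\rho(a))$ is not settled. If $a$ and $a'$ are on different trails of $\sigma$, one move suffices. Otherwise $a'$ comes after $a$, and the subtrail $\Gamma$ from $\sigma(a)$ to $a'$ is a closed walk of unsettled edges. Let $e$ be the first edge of $\Gamma$ in the list, and put $c'=\rho^{-1}(e)$. Then $c'$ is unsettled and outside $\Gamma$. Also $c'\neq a$, because $\rho(a)=\sigma(a')\notin\Gamma$. As $\Gamma$ is closed, it contains an edge $c$ with the same head as $c'$.

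If $c'$ is on the trail of $a$, then $a<c\le a'<c'$, and step 2 makes the required change. If it is not, the move at $c,c'$ puts $a$ and $\rho(a)$ on different trails, and one more move finishes the task.
\end{proof}

\begin{lem}\label{TransferLem}
Let $G(P)$ be well linked. Choose a uniform routing of $G(P)$. Independently for each class, assign its states to the visits to that class by a uniform bijection. The result is a uniform member of $[P]$.
\end{lem}
\begin{proof}
Define the \emph{skeleton} of a population by replacing each state with its class. The transpositions along the edges of a connected graph generate the symmetric group. Hence swaps produce every placement of the states in a given skeleton, and all skeletons have equally many placements.

A crossover that changes the skeleton acts on it as a move. Conversely, any move can be performed by first swapping two states of one similarity set into the relevant positions. By lemma~\ref{MovesLem}, the skeletons occurring in $[P]$ are exactly those of routings. Two routings have the same skeleton exactly when they differ by a permutation of parallel edges, so all skeletons come from equally many routings.
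\end{proof}

\subsection{Schemata with Wildcards}
\begin{defn}
A \emph{schema} is a sequence $(\alpha,y_1,\ldots,y_k,f)$ with $y_i\in\mathcal C\cup\{\#\}$. A similarity set matches any one of its states, the \emph{wildcard} $\#$ matches any possibly empty string of states, and $f$ matches any copy of $f$. If $y_k=\#$, the label $f$ may be omitted, and the terminal label is then arbitrary. We identify a schema with the set of rollouts matching it.
\end{defn}
The Holland-Poli schemata of \cite{MRC, MH} are those of the forms $(\alpha,O_1,\ldots,O_k,f)$ and $(\alpha,O_1,\ldots,O_k,\#)$. Wildcards in other positions arise naturally: the value of the action $\alpha$ is determined by the frequencies of the schemata $(\alpha,\#,f)$. We study the schema
$$h_O=(\alpha,\#,O,\#),$$
which consists of the rollouts that begin with $\alpha$ and visit $O$. Suppose that $G(P)$ is well linked, $O$ is a class and all rollouts begin with $\alpha$. Then lemma~\ref{TransferLem} gives
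\begin{equation}\label{PhiEq}
\Phi(P,h_O)=\frac{V(G(P),O)}{b\,Z(G(P))}.
\end{equation}
\begin{rem}\label{LimitRem}
Let $\mathcal C$ be a partition. Consider the walk on $G(P)$ that starts at a uniform source and follows uniform out-edges. The Geiringer-like theorem of \cite{MRC, MH} says that, for a Holland-Poli schema $h$, the frequency $\Phi(P_m,h)$ tends to the probability that this walk matches $h$. The walk ends almost surely, so the limits for wildcard-free schemata sum to one, and the convergence extends to all schemata. In particular, $\lim_{m\to\infty}\Phi(P_m,h_O)$ is a hitting probability and is computable in polynomial time.
\end{rem}
\begin{ex}
The network of example~\ref{RunEx} is well linked and has three routings. Their pairs of class sequences are $(\mathbf{121},\mathbf 2)$, $(\mathbf{12},\mathbf{21})$ and $(\mathbf 1,\mathbf{212})$. Thus $\Phi(P,h_{\mathbf 1})=5/6$, whereas $\lim_{m\to\infty}\Phi(P_m,h_{\mathbf 1})=3/4$.
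\end{ex}

\subsection{The Statement of the Lower Bounds}
An \emph{inflation schedule} is a function $m(N)$ with positive integer values that is computable in time polynomial in $N$. In the problems below the schedule is fixed. The input consists of a cover, a population $P$ with $N$ states, and a schema.

\begin{thm}[Main theorem]\label{MainThm}
The following hold even if $\mathcal C$ is required to be a partition.
\begin{enumerate}
\item[(a)] Computing $\Phi(P,h_O)$ is \#P-hard, even if $P$ has two rollouts and every similarity set has two states.
\item[(b)] For every $\varepsilon>0$ and every inflation schedule $m(N)=O(N^{1-\varepsilon})$, computing $\Phi(P_{m(N)},h_O)$ is \#P-hard. In particular, this holds for every constant inflation factor.
\end{enumerate}
\end{thm}

Two wildcards are the fewest for which such a theorem can hold when $m\ge2$, unless $\mathrm{FP}=\#\mathrm P$. The next proposition is a routine consequence of lemma~\ref{TransferLem} and the BEST theorem, in the manner of Whittle's count of the sequences with given transition numbers \cite{Whittle}.

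\begin{prop}\label{EasyProp}
If $\mathcal C$ is a partition, $m\ge2$ and $h$ has at most one wildcard, then $\Phi(P_m,h)$ is computable in time polynomial in $mN$ and the length of $h$.
\end{prop}

The assumption that $\mathcal C$ is a partition cannot be dropped either.

\begin{thm}\label{CoverThm}
For every polynomially bounded inflation schedule, computing $\Phi(P_{m(N)},h)$ is \#P-hard when $\mathcal C$ is an arbitrary set cover and $h$ is a Holland-Poli schema of arbitrary length.
\end{thm}

The proof of theorem~\ref{MainThm} also limits extensions of the BEST theorem. Here an Euler tour is a transition system with exactly one circuit.

\begin{cor}\label{EulerCor}
For connected directed multigraphs with all in-degrees and out-degrees equal to two, it is \#P-complete to count each of the following:
\begin{enumerate}
\item[(i)] the Euler tours in which the visits to two given vertices alternate;
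\item[(ii)] the Euler tours that traverse four given edges in a given cyclic order;
\item[(iii)] the transition systems with exactly two circuits.
\end{enumerate}
With three edges in (ii), or one circuit in (iii), the count takes polynomial time.
\end{cor}

\subsection{Deriving Theorem~\ref{MainThm} Without Inflation}
We first allow weights. Let $\mathfrak S_d$ be the symmetric group. In a \emph{weighted network}, the in-edges and the out-edges of each inner vertex of degree $d$ are numbered $1,\ldots,d$, and the vertex carries an element of the group algebra of $\mathfrak S_d$. A transition system $\sigma$ selects a permutation at each vertex, and its weight $w(\sigma)$ is the product of the coefficients of these permutations. Number the sources and the sinks, and let $\pi_\sigma\in\mathfrak S_b$ record how the trails of $\sigma$ connect them. The \emph{signature} of the network is
$$\mathcal J(G;x)=\sum_\sigma w(\sigma)\,x^{\cir(\sigma)}\,\pi_\sigma .$$
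Replacing a vertex by a subnetwork has the same effect on $\mathcal J$ as letting the vertex carry the signature of that subnetwork.

A vertex is \emph{plain} if it carries $\mathsf S_d=\sum_\pi\pi$, and \emph{alternating} if it carries $\mathsf A_d=\sum_\pi\sgn(\pi)\pi$. Unweighted networks are those with only plain vertices. For an unweighted network $H$ with $b=0$, the signature is the circuit partition polynomial $j(H;x)=\sum_\sigma x^{\cir(\sigma)}$. We reduce from the following known result, which rests on Vertigan's theorem for the planar Tutte polynomial \cite{Vertigan}.

\begin{thm}[\cite{ES}; see theorem 3 of \cite{MooreRussell} and its proof]\label{KnownHardThm}
Computing $j(H;2)$ is \#P-hard for directed multigraphs $H$ with all in-degrees and out-degrees equal to two.
\end{thm}

\begin{defn}
Let $H$ be such a multigraph, with $M\ge2$ edges. The weighted network $W^\circ$ is built as follows. Make every vertex of $H$ alternating, with any numbering. Add two plain vertices $p$ and $q$, the \emph{hubs}. Subdivide each edge of $H$ by an alternating vertex of degree three. Its first in-edge and out-edge are the two halves of the subdivided edge. Its second in-edge and out-edge come from and go to $p$, and its third come from and go to $q$.

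The network $W$ is obtained from $W^\circ$ by adding four sources, four sinks and, for each $i\in\{1,2\}$, two alternating vertices of degree two. One has in-edges from the sources $i,\,i+2$ and out-edges to $p,\,q$. The other has in-edges from $p,\,q$ and out-edges to the sinks $i,\,i+2$. These edges are numbered in the order listed.
\end{defn}

Write $(x)_k=x(x+1)\cdots(x+k-1)$. In the group algebra of $\mathfrak S_4$ put
$$\mathsf a=(1-(1\,3))(1-(2\,4)),\qquad \mathsf s=(1+(1\,2))(1+(3\,4)),\qquad Y=\mathsf a\,\mathsf s\,\mathsf a .$$
The next lemma is the central step. Its proof uses the Gaussian representation of plain vertices from Moore and Russell \cite{MooreRussell}, applied only at the hubs.

\begin{lem}\label{HubLem}
There is a sign $\delta\in\{1,-1\}$ such that, as polynomials in $x$,
\begin{align}
\mathcal J(W^\circ;x)&=\delta\; j(H;2-x)\,(x)_M\,(x-1)_M,\label{ClosedEq}\\
\mathcal J(W;x)&=\delta\; j(H;2-x)\,(x+2)_M\,(x+1)_M\;Y.\label{OpenEq}
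\end{align}
\end{lem}
\begin{proof}
It suffices to prove the identities for all integers $x\ge4$. Let $\mathfrak S_d$ act on $(\mathbb C^x)^{\otimes d}$ by permuting factors. Regard each vertex as the operator it carries, and contract along the edges between inner vertices. Expanding each vertex as a sum of permutations shows that the result is the operator of the signature, because every circuit contributes the trace $x$ of the identity. For $x\ge4$ the group algebra of $\mathfrak S_4$ acts faithfully, so we may compare operators.

Let $\p,\q\in\mathbb C^x$ be independent vectors whose coordinates are independent standard complex Gaussians. Wick's formula gives $\mathsf S_d=\mathbb E\,(\p\p^*)^{\otimes d}$, and likewise for $\q$. Substitute these expressions for the hubs and condition on $\p,\q$. Let $\Delta$ be their Gram determinant. Let $\Pi$ be the orthogonal projection onto $\{\p,\q\}^\perp$, which almost surely has rank $x-2$.

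A subdividing vertex becomes an operator $R$ on $\mathbb C^x$ with
$$\langle\eta,R\xi\rangle=\big\langle\eta\otimes\p\otimes\q,\ \mathsf A_3(\xi\otimes\p\otimes\q)\big\rangle=\det\big[(\eta,\p,\q)^*(\xi,\p,\q)\big]=\Delta\,\langle\eta,\Pi\xi\rangle .$$
The last equality holds because replacing $\xi$ by $\Pi\xi$ preserves the determinant and makes the matrix block triangular. So $R=\Delta\Pi$, and a circuit of $H$ with $k$ edges contributes $\operatorname{tr}R^k=\Delta^k(x-2)$.

Changing a transition system $\sigma$ of $H$ at one vertex negates $w(\sigma)$ and changes $\cir(\sigma)$ by one. Hence $w(\sigma)=\delta(-1)^{\cir(\sigma)}$ for a fixed sign $\delta$, and the subdivided copy of $H$ contributes the scalar
\begin{equation}\label{ScalarEq}
\Delta^M\sum_\sigma w(\sigma)(x-2)^{\cir(\sigma)}=\delta\,\Delta^M j(H;2-x).
\end{equation}
Now $\Delta$ is the product of $\|\p\|^2$ and the squared distance from $\q$ to the line spanned by $\p$. These are independent Gamma variables of shapes $x$ and $x-1$. Thus $\mathbb E\,\Delta^k=(x)_k(x-1)_k$, which proves \eqref{ClosedEq}.

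In $W$, the two extra vertices with index $i$ contribute the operator
$$\mathsf A_2\,(\p\p^*\otimes\q\q^*)\,\mathsf A_2=\omega\omega^*,\qquad \omega=\p\otimes\q-\q\otimes\p,$$
on the tensor factors $i$ and $i+2$. The operator $\omega\omega^*/\Delta$ depends only on the plane spanned by $\p$ and $\q$. So the four extra vertices together contribute $\Delta^2U$, where $U$ depends only on this plane. By unitary invariance the plane is uniformly distributed given $\Delta$, and hence $U$ is independent of $\Delta$.

The same calculation with $H$ omitted gives $\mathbb E\,\Delta^2\cdot\mathbb E\,U=Y$. Together with \eqref{ScalarEq}, this yields
$$\mathcal J(W;x)=\delta\,j(H;2-x)\,\frac{\mathbb E\,\Delta^{M+2}}{\mathbb E\,\Delta^2}\;Y,$$
which is \eqref{OpenEq}.
\end{proof}

For a network with two sources, let $B(G,o)$ be the total weight of the routings in which both trails visit $o$. In the unweighted case at least one trail always visits $o$, so
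\begin{equation}\label{VBEq}
V(G,o)=Z(G)+B(G,o).
\end{equation}
A subnetwork not containing $o$ affects $B(G,o)$ only through its signature at $x=0$.

\begin{lem}\label{MergeLem}
Form $\widehat W$ from $W$ by merging the sinks $1,2$ and the sources $3,4$ into a plain vertex $o$ of degree two. Then
$$B(\widehat W,o)=24\,\delta\,(M+1)!\,M!\;j(H;2).$$
\end{lem}
\begin{proof}
A routing counted by $B(\widehat W,o)$ consists of either transition at $o$, together with a routing $\sigma$ of $W$ such that $\pi_\sigma$ preserves $\{1,2\}$. By \eqref{OpenEq} at $x=0$, it suffices to show that the coefficients in $Y$ of the permutations preserving $\{1,2\}$ sum to $12$.

Let $\mathfrak S_4$ act on the space with an orthonormal basis $e_{ij}$ indexed by unordered pairs. The sum in question is $\langle e_{12},Ye_{12}\rangle=\langle\mathsf ae_{12},\mathsf{s}\,\mathsf{a}e_{12}\rangle$. We have
$$\mathsf ae_{12}=e_{12}+e_{34}-e_{14}-e_{23},\qquad \mathsf{s}\,\mathsf{a}e_{12}=4e_{12}+4e_{34}-2(e_{13}+e_{14}+e_{23}+e_{24}),$$
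and their inner product is $4+4+2+2=12$.
\end{proof}

Next we remove the signs and the large degrees. A \emph{switch of weight $z$} is a vertex of degree two carrying $1+z\,(1\,2)$. A \emph{ladder of length $\ell$} consists of $\ell$ plain vertices of degree two, with one path from source $1$ to sink $1$ passing through them in order, and another from source $2$ to sink $2$ passing through them in reverse order. Identity \eqref{FactorEq} below is a classical factorization of the symmetrizer, going back to Jucys \cite{Jucys}.

\begin{lem}\label{SwitchLem}
Let $s_k=(k\;\,k+1)$ and $\kappa_d=\prod_{i<d}i!$. With the factors acting from left to right,
\begin{equation}\label{FactorEq}
\prod_{i=1}^{d-1}\Big[(1+is_i)(1+(i-1)s_{i-1})\cdots(1+s_1)\Big]=\kappa_d\,\mathsf S_d .
\end{equation}
Replacing every $s_k$ by $-s_k$ gives $\kappa_d\mathsf A_d$ instead. A ladder of length $\ell$ has signature
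\begin{equation}\label{LadderEq}
1+\Big(\sum_{k=1}^{\ell}\binom{\ell}{k}x^{k-1}\Big)(1\,2).
\end{equation}
\end{lem}
\begin{proof}
After normalization, $1+ks_k$ exchanges the positions $k$ and $k+1$ with probability $k/(k+1)$. The $i$th bracket therefore carries the item in position $i+1$ to a position at most $k$ with probability $k/(i+1)$, that is, to a uniform position. If the first $i$ items were in uniform order, their relative order is still uniform given all the choices made in this bracket. By induction the product is a multiple of $\mathsf S_d$, and summing coefficients gives $\kappa_d$. The automorphism $\pi\mapsto\sgn(\pi)\pi$ gives the statement about $\mathsf A_d$.

In a ladder, following the two defining paths gives the identity. Changing the transitions at $k\ge1$ vertices gives the permutation $(1\,2)$ and $k-1$ circuits, one between each two consecutive changed vertices.
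\end{proof}

\begin{prop}\label{BHardProp}
Computing $B(G,o)$ is \#P-hard for unweighted well linked networks with two sources and all degrees equal to two.
\end{prop}
\begin{proof}
In $\widehat W$, replace every inner vertex other than $o$ by the arrangement of switches described by \eqref{FactorEq}. Give the switch for a factor $1+ks_k$ the weight $k$ if the vertex was plain, and the weight $kz$ if it was alternating. Call the result $\widehat W_z$. Then $B(\widehat W_z,o)$ is a polynomial in $z$ of degree $O(M)$. Its value at $z=-1$ is $B(\widehat W,o)\prod_{v\ne o}\kappa_{d_v}$. By lemma~\ref{MergeLem}, this determines the positive number $j(H;2)$.

If $z$ is a positive integer, replace each switch of weight $\ell$ by a ladder of length $\ell$. By \eqref{LadderEq} at $x=0$, this preserves $B$. The new network is unweighted, has all degrees equal to two, and has size polynomial in $M$ and $z$. Interpolating from $O(M)$ positive integers $z$ and using theorem~\ref{KnownHardThm} proves hardness for networks that need not be well linked.

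Now let $G$ be such a network. If $Z(G)=0$, then $B(G,o)=0$. Otherwise every nonempty set of inner vertices is entered by an edge. Suppose that some such set $X$ is entered by exactly one edge; minimum cut computations find one if it exists. Exactly one edge leaves $X$, so in every routing the edges incident with $X$ form a single subtrail. If $o\in X$, then $B(G,o)=0$. If $o\notin X$, replace $X$ and its incident edges by a single edge. This preserves the ratio $B/Z$. Repeating the step either decides that $B(G,o)=0$ or ends with a well linked network, and $Z$ is computable throughout.
\end{proof}

\begin{proof}[Proof of theorem~\ref{MainThm}(a)]
Given $(G,o)$ as in proposition~\ref{BHardProp}, choose a routing. Write its two trails as rollouts beginning with $\alpha$, using one state for each visit to an inner vertex. Let the two visits to each vertex form a similarity set, and let $O$ be the set belonging to $o$. This population has $G(P)=G$. By \eqref{PhiEq} and \eqref{VBEq},
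$$B(G,o)=\big(2\,\Phi(P,h_O)-1\big)\,Z(G),$$
so the frequency determines $B(G,o)$ in polynomial time.
\end{proof}

\subsection{Deriving Theorem~\ref{MainThm} for Inflated Populations}
All edge multiplicities in $G(P_m)$ are multiples of $m$, so the networks above are no longer available. We recover them by two more interpolations.

Let $(G,o)$ be as in proposition~\ref{BHardProp}, with $n$ inner vertices, and fix a routing $\sigma_0$. Split each inner vertex $v$ into vertices $v'$ and $v''$, one for each of its two visits in $\sigma_0$. This turns $G$ into two vertex-disjoint directed paths, the \emph{backbones}.

\begin{defn}
For positive integers $K,r,\ell$, the network $G(K,r,\ell)$ is built as follows. Replace each backbone edge by $K$ copies, giving each copy of a first or last edge its own source or sink. For each $v\ne o$, join $v'$ to $v''$ by a \emph{bridge} of length $\ell$. This is a path with $\ell-1$ new vertices, each of whose $\ell$ links consists of $r$ edges in each direction. Join $o'$ to $o''$ by a bridge of length one.
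\end{defn}
The number $D$ of bridge edges is at most $2r\ell n$ and does not depend on $K$.

\begin{lem}\label{PolyLem}
For fixed $r$ and $\ell$, the quantity $V(G(K,r,\ell),o')/(K!)^{2n}$ agrees for all $K\ge1$ with a polynomial in $K$ of degree at most $D+1$.
\end{lem}
\begin{proof}
Call a trail \emph{straight} if it uses no bridge edge. In a routing, let $k_i$ be the number of trails that start on backbone $i$ and are not straight. Then $k_1+k_2\le D$. If backbone $i$ has $n_i$ inner vertices, its $K-k_i$ edge-disjoint straight trails can be chosen in $\binom K{k_i}(K!/k_i!)^{n_i}$ ways.

Deleting the straight trails leaves a network which, up to isomorphism, depends only on $(k_1,k_2)$. The rest of the routing is an arbitrary routing of that network with no straight trail. Say that $o'$ lies on backbone $1$, so that exactly $K-k_1$ straight trails visit it. Since $n_1+n_2=2n$,
$$\frac{V(G(K,r,\ell),o')}{(K!)^{2n}}=\sum_{k_1+k_2\le D}\binom K{k_1}\binom K{k_2}\big(\lambda_{k_1,k_2}(K-k_1)+\mu_{k_1,k_2}\big),$$
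where the numbers $\lambda_{k_1,k_2}$ and $\mu_{k_1,k_2}$ do not depend on $K$. The terms with some $k_i>K$ vanish, so the formula holds for every $K\ge1$.
\end{proof}

For a routing $\sigma$ of $G$, let $g(\sigma)$ be the number of inner vertices other than $o$ at which $\sigma$ agrees with $\sigma_0$. Put $\beta(y)=\sum_\sigma y^{g(\sigma)}$, summing over the routings in which both trails visit $o$. Then $\deg\beta\le n-1$ and $\beta(1)=B(G,o)$.

\begin{lem}\label{BridgeLem}
With $\gamma_\ell=(r!)^2\,((2r-1)!)^{\ell-1}\,r^\ell$, we have
$$B(G(1,r,\ell),o')=r\,(r!)^2\,\gamma_\ell^{\,n-1}\,\beta(1+\ell/r).$$
\end{lem}
\begin{proof}
Regard a bridge, together with the four backbone edges at its ends, as a network with source and sink $1$ at $v'$ and source and sink $2$ at $v''$. Its end vertices have degree $r+1$ and its other vertices have degree $2r$.

In an acyclic selection of out-edges, an initial part of the bridge points towards sink $1$ and the rest points towards sink $2$. Hence $F=2r^\ell+\ell r^{\ell-1}$, and by theorem~\ref{BestThm} there are $\gamma_\ell(2+\ell/r)$ routings. The routings with permutation $(1\,2)$ are exactly those that remain free of circuits when the two backbone edges at $v'$ are joined into a loop. For the joined network $F=r^\ell$, so there are $\gamma_\ell$ of them. The signature of the bridge at $x=0$ is therefore
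$$\gamma_\ell\big((1+\ell/r)\cdot1+(1\,2)\big),$$
and the identity permutation corresponds to the transition of $\sigma_0$ at $v$.

The bridge at $o$ has $(2r+1)(r!)^2$ routings. The trail entering at $o''$ avoids $o'$ only if it leaves the bridge at once. Deleting that trail and applying theorem~\ref{BestThm} shows that this happens in $r\cdot r!\,(r-1)!=(r!)^2$ routings. So both trails visit $o'$ in $2r(r!)^2$ routings of this bridge.

For both trails of $G(1,r,\ell)$ to visit $o'$, the transitions outside this bridge must connect the two sources to its two entrances and its two exits to the two sinks, without circuits. The same condition outside $o$ describes the routings counted by $\beta$. The $2$ transitions at $o$ are thus replaced by $2r(r!)^2$ choices, and substituting the signatures of the other $n-1$ bridges gives the formula.
\end{proof}

\begin{proof}[Proof of theorem~\ref{MainThm}(b)]
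Fix a positive integer $C$ with $m(N)\le CN^{1-\varepsilon}$ for all $N$. Given $(G,o)$, put
$$N=(30Cn^3)^{\lceil1/\varepsilon\rceil},\qquad m=m(N),\qquad r=2m.$$
Then $N$ is polynomial in $n$, and $30mn^3\le N$.

Let $1\le\ell\le n$ and $1\le k\le6mn^2$. The network $G(2k,2,\ell)$ is well linked. As in part (a), write one of its routings as a population $P'$ of $4k$ rollouts beginning with $\alpha$, with one similarity set for each inner vertex. Let $O$ be the set belonging to $o'$. The number of states of $P'$ is the sum of the degrees, which is at most
$$4kn+4\ell n\le28mn^3<N.$$
Add one rollout that begins with a different action and consists of new states, each forming its own similarity set, so that the resulting population $P$ has exactly $N$ states. No operator involves both a state of $P'_m$ and a copy of a new state. Hence
$$\Phi(P_m,h_O)=\frac{4k}{4k+1}\,\Phi(P'_m,h_O).$$
Also $G(P'_m)=G(kr,r,\ell)$. By \eqref{PhiEq} and theorem~\ref{BestThm}, one query to the problem of part (b) therefore gives $V(G(kr,r,\ell),o')$.

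For each $\ell$ we have $D+2\le4mn^2+2\le6mn^2$. By lemma~\ref{PolyLem}, the queries for this $\ell$ determine $V(G(1,r,\ell),o')$ by interpolation. Equation \eqref{VBEq} and lemma~\ref{BridgeLem} then give $\beta(1+\ell/r)$. The $n$ values of $\ell$ determine the polynomial $\beta$, and with it $\beta(1)=B(G,o)$. All networks and numbers involved have size polynomial in $n$, so proposition~\ref{BHardProp} completes the proof.
\end{proof}

\subsection{Deriving the Remaining Statements}
\begin{proof}[Proof of proposition~\ref{EasyProp}]
By lemma~\ref{TransferLem}, it suffices to fix a source and a sink of $G(P_m)$ and to count the routings in which they are joined by a trail matching $h$. Suppose that $h$ lists $k$ similarity sets.

A matching trail with exactly $k$ visits to inner vertices is determined up to the choice among parallel edges. The number of choices is a product of falling factorials. Each choice has the same number of completions, which is found by deleting the trail and applying theorem~\ref{BestThm}. Here and below, vertices left without edges are discarded.

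A longer trail can match only if $h$ has a wildcard, preceded by, say, $i$ sets. Fix the first $i+1$ edges and the last $k-i+1$ edges of the trail. Up to parallel edges there are polynomially many possibilities. Replace the initial part by one edge from a new source $s$, and the final part by one edge to a new sink $s'$. Call this network $G'$. We need the number of its routings that join $s$ to $s'$. Let $G''$ be obtained by merging $s$ and $s'$ into an inner vertex of degree one. The routings of $G''$ are exactly the routings of $G'$ that do not join $s$ to $s'$. So the number we need is $Z(G')-Z(G'')$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{CoverThm}]
Computing the permanent of a zero-one matrix is \#P-hard \cite{Valiant}. Let $A$ be such a matrix of order $n$, without zero rows. Put $S=\{0,1,\ldots,n\}$, $N=n+1$ and $m=m(N)$. Let $\mathcal C$ consist of $S$, the singletons, and the supports $O_1,\ldots,O_n\subseteq\{1,\ldots,n\}$ of the rows of $A$. Let $P$ consist of the single rollout $(\alpha,0,1,\ldots,n,f)$. The schema $h$ lists $\alpha$, then $O_1,\ldots,O_n$, then each of $\{1\},\ldots,\{n\}$ repeated $m-1$ times, and finally $\#$.

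The singleton entries use all but one copy of each of the states $1,\ldots,n$. Hence exactly $(m!)^n\operatorname{per}A$ of the $(mN)!/m!$ sequences of $mn$ distinct states match the sets listed in $h$.

If $m\ge2$, lemma~\ref{TransferLem} shows that the placement of the states is uniform. It also shows that the lengths of the rollouts form a uniform composition of $mN$ into $m$ positive parts, independent of the placement. For $m=1$ the same holds because only swaps act. A given part is at least $mn$ in exactly $m$ of the $\binom{mN-1}{m-1}$ compositions. Therefore
$$\Phi(P_m,h)=\frac{m}{\binom{mN-1}{m-1}}\cdot\frac{(m!)^{n+1}}{(mN)!}\cdot\operatorname{per}A,$$
and the frequency determines the permanent.
\end{proof}

\begin{proof}[Proof of corollary~\ref{EulerCor}]
All three problems are in \#P.

For (i), take $(G,o)$ as in proposition~\ref{BHardProp} and merge the sources and sinks into a vertex $u$ of degree two. Each routing extends to exactly one Euler tour, and every Euler tour arises this way. The visits to $u$ and $o$ alternate exactly when both trails visit $o$.

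For (ii), let $a_1,a_2$ be the in-edges of $u$ and $c_1,c_2$ those of $o$. The visits alternate exactly when the cyclic order of these edges is $a_1c_1a_2c_2$ or $a_1c_2a_2c_1$.

For (iii), equation \eqref{ClosedEq} shows that the coefficient of $x^2$ in $\mathcal J(W^\circ;x)$ is
$$-\delta\,(M-1)!\,(M-2)!\;j(H;2).$$
Replace all vertices of $W^\circ$ by switches as in \eqref{FactorEq}, giving each switch its own variable weight $z_i$. Let $\Psi_k(\mathbf z)$ be the coefficient of $x^k$ in the signature. It is affine in each $z_i$, and $\Psi_0=0$. For a vector $\mathbf z$ of positive integers, replace switch $i$ by a ladder of length $z_i$. This gives a connected unweighted digraph with all degrees equal to two. By \eqref{LadderEq}, it has $\Psi_1(\mathbf z)$ Euler tours, and its number of transition systems with two circuits is
$$\Psi_2(\mathbf z)+\sum_i\binom{z_i}{2}\big(\Psi_1(\mathbf z+\mathbf e_i)-\Psi_1(\mathbf z)\big),$$
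where $\mathbf e_i$ is the $i$th unit vector. The BEST theorem computes $\Psi_1$ at positive integer points, so an oracle for (iii) gives $\Psi_2$ there. Now choose the weights $k$ and $kz$ as in the proof of proposition~\ref{BHardProp}, and interpolate to $z=-1$. This recovers $j(H;2)$.

It remains to check the two tractable cases. One circuit is the BEST theorem. For three edges, cut the $i$th edge into sink $i$ and source $i$, and let $Z_\pi$ count the routings with permutation $\pi\in\mathfrak S_3$. We need $Z_\pi$ for a 3-cycle $\pi$. Reconnect the sinks to the sources by each of the three even permutations in turn, and count Euler tours. This gives the three pairwise sums of the three numbers $Z_\pi$ with $\pi$ even, and these sums determine the numbers.
\end{proof}

\section{Conclusions}
Unless $\mathrm{FP}=\#\mathrm P$, the Geiringer-like theorem for arbitrary set covers has no exact version at any fixed inflation factor that can be evaluated in polynomial time. For partitions and $m\ge2$ an exact evaluation is possible with one wildcard. With two wildcards it is already hard for a schema that names a single similarity set, although the inflation limit of that frequency is easy to compute.

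These lower bounds do not exclude approximation. When $G(P_m)$ is well linked, lemma~\ref{TransferLem} and any efficient sampler of directed Euler tours \cite{Kandel, Anari} give estimates with small additive error. We leave open whether theorem~\ref{MainThm}(b) extends to all polynomially bounded inflation schedules. Our reduction uses populations with more than $m$ states, so it does not reach the range $m\ge N$.

\end{document}
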